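\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Yh}{\hat{Y}}
\newcommand{\Lh}{\hat{L}}
\allowdisplaybreaks

\begin{document}

\title{Compression with Distributed Actions: Lattice Actions Are Exactly Optimal in a Gaussian High-Resolution Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $K\ge2$ action encoders non-causally observes one of $K$ correlated Gaussian state sequences and adds an action to it. The noisy sum of the modified states is then compressed under squared error, possibly with Gaussian side information at the decoder. We determine the rate-cost-distortion function exactly when the noise and the distortion are small compared with the energy budget, and the budget is small compared with the least eigenvalue of the conditional state covariance. These conditions are explicit inequalities, and no limit of the parameters is taken. In this range it is optimal for all encoders to move toward a common lattice, and side information at the compressor does not help. The converse holds for arbitrary codes. It rests on an entropy power inequality that remains valid for discrete and singular random vectors in every dimension.
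\end{abstract}

\section{Introduction}
In classical source coding the source is given. In \emph{compression with actions}, introduced by Zhao, Chia and Weissman~\cite{ZCW}, an action encoder may first alter the source, at a cost and through a noisy mechanism, and the altered sequence is the one to be described. For a single action encoder they found the optimal lossless rate, and they gave achievable rates for the lossy non-causal case. Their encoder selects a codeword near the state and steers the state toward it. They closed by asking how two action encoders, which see different but correlated states, should coordinate so that a common output becomes compressible.

As an example, suppose that $K$ plants feed one power line and that the total flow must be reported to a remote operator. Each plant knows its own production schedule in advance and can adjust it slightly. A controller that knew the total could push it toward the nearest codeword. No plant knows the total, however, so none knows which codeword is nearest. If the plants use unrelated codebooks, the report must essentially name $K$ codewords. If they all move toward the same lattice, it need only name one, because a sum of lattice points is a lattice point. Can any other form of coordination do better?

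We show that the answer is no for Gaussian states and noise with quadratic cost and distortion, in the range of parameters (\ref{eq:regime}) below. For instance, take two states of variance $Q$ and correlation $\rho$, noise of variance $\sigma^2$, total action energy $B$, distortion $D$, and no side information. If $D\le\sigma^2\le B/64$ and $(1-|\rho|)Q\ge120B$, the minimum rate is
\begin{equation}\label{eq:two}
R(B,D)=\frac12\log\left[\frac{2\sigma^2}{D}\left(\frac{2(1+\rho)Q}{B+\sigma^2}-\rho\right)\right].
\end{equation}
The general result allows any number of encoders, unequal variances, side information, and a range of distortions above the noise level. We are not aware of an earlier exact solution of the distributed problem with noisy actions and correlated Gaussian states.

The coding scheme is assembled from known parts. The use of a common linear code goes back to K\"orner and Marton~\cite{KM}. Krithivasan and Pradhan~\cite{KP} used a common lattice to compress a linear function of Gaussian sources, and Wagner~\cite{Wagner} proved their scheme to be within one bit of optimal for the difference of positively correlated sources. The closest work is that of Philosof, Zamir, Erez and Khisti~\cite{PZEK} on the doubly dirty multiple access channel. Our actions are their lattice strategies, with the scaling of Costa~\cite{Costa}, applied after a linear shrinkage of each state. For equal powers their scheme attains $\frac12\log(\frac12+\mathrm{SNR})$, whereas their outer bound, which holds in the limit of infinite state variance, is $\frac12\log(1+\mathrm{SNR})$. The same two expressions appear in work on decoding sums of codewords~\cite{WNPS,NG}. Our contribution is a converse for the compression problem that accounts for the whole loss of the lattice scheme, at finite state variances and in the presence of correlation.

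Section~\ref{sec:def} gives the definitions. Section~\ref{sec:main} states and proves the main theorem and works out two examples. Section~\ref{sec:epi} proves the entropy power inequality behind the converse, and Section~\ref{sec:end} lists what is left open. Two lemmas are proved in the Appendix.

\section{Definitions}\label{sec:def}
Logarithms are natural, and $\log^+x=\max\{\log x,0\}$. We omit the block length from the notation for sequences.

\subsection{Distributed action encoders}
The tuples $(S_{1i},\dots,S_{Ki},Z_i)$, $i\in[1:n]$, are i.i.d.\ and jointly Gaussian with zero mean. The side information $Z_i$ may be a vector or may be absent. Let $Q_k$ be the variance of $S_{ki}$, let $\Sigma$ be the conditional covariance matrix of $(S_{1i},\dots,S_{Ki})$ given $Z_i$, and let $\lambda$ be the least eigenvalue of $\Sigma$. A code of block length $n$ and rate $R$ consists of the following measurable maps:
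\begin{itemize}
\item $K$ action encoders $A_k=f_k(S_k)\in\Real^n$, which produce the output
\[
Y=\sum_{k=1}^K(S_k+A_k)+N,
\]
where $N\sim\Nc(0,\sigma^2I)$ is independent of the states and of $Z$;
\item a compressor $M=f_c(Y)$ that takes at most $e^{nR}$ values;
\item a decoder $\Yh=f_d(M,Z)\in\Real^n$.
\end{itemize}
We write $|x|$ for the Euclidean norm. For random vectors in $\Real^n$ we put $\langle X,X'\rangle=\frac1n\E[X\cdot X']$ and $\|X\|^2=\langle X,X\rangle$. The \emph{rate-cost-distortion function} $R(B,D)$ is the infimum of the rates of codes, of any block length, with
\[
\sum_{k=1}^K\|A_k\|^2\le B,\qquad \|Y-\Yh\|^2\le D .
\]
By time sharing this function is convex, and hence continuous for $B,D>0$. Imposing the constraints only asymptotically, as in~\cite{ZCW}, therefore gives the same function.

\subsection{Side information at the compressor}
If the compressor may take the form $M=f_c(Y,Z)$, we denote the infimum by $R_{\rm SI}(B,D)$. Clearly $R_{\rm SI}\le R$. The action encoders do not see $Z$ in either case.

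\subsection{Divergence from a Gaussian law}
For a random vector $X\in\Real^d$ with finite second moment, a random variable $T$, and $v>0$, let
\begin{equation}\label{eq:Delta}
\Delta_v(X|T)=\frac d2\log(2\pi v)+\frac{\E|X|^2}{2v}-h(X|T)\ \ge0 .
\end{equation}
This is the average relative entropy of $P_{X|T}$ with respect to $\Nc(0,vI)$. We write $\Delta_v(X)$ when there is no conditioning. The symbols $\xi,\xi',\xi_k$ denote standard Gaussian vectors, independent of everything else unless a coupling is specified.

\section{Lossy compression with distributed actions}\label{sec:main}
\subsection{The rate-cost-distortion function}
For $c\in\Real^K$ define
\[
s(c)=(\mathbf 1-c)^{\mathsf T}\Sigma\,(\mathbf 1-c),\qquad w(c)=B-\sum_kc_k^2Q_k .
\]
For $s,w,\kappa>0$ define
\[
\delta(s,w,\kappa)=\frac{(\kappa-1)^2sw}{s+\kappa^2w},\qquad
\psi(s,w,\kappa)=\frac12\log K+\frac12\log\Big(1+\frac{s}{\kappa^2w}\Big)+\frac12\log^+\frac{\sigma^2+\delta(s,w,\kappa)}{D}.
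\]

\begin{theorem}[Rate-cost-distortion function]\label{thm:main}
Let $K\ge2$ and suppose that
\begin{equation}\label{eq:regime}
0<\sigma^2\le\frac{B}{16K^2},\qquad 0<D\le\sigma^2+\frac{B}{10K^4},\qquad \lambda\ge60KB .
\end{equation}
Then
\begin{equation}\label{eq:main}
R(B,D)=R_{\rm SI}(B,D)=\min_{c:\,w(c)>0,\ \kappa>0}\psi\big(s(c),w(c),\kappa\big).
\end{equation}
\end{theorem}

\textit{Remarks}
\begin{itemize}
\item Encoder $k$ spends energy $c_k^2Q_k$ on shrinking its state. The remaining energy $w(c)$ is shared equally, and each encoder uses its share to move a fraction $1/\kappa$ of the way to a lattice point.
\item Let $S\sim\Nc(0,s)$ and $W\sim\Nc(0,w)$ be independent scalars, and put $Y=S+W+N$ and $L=S+\kappa W$. The last two terms of $\psi$ are $I(L;S)+\min I(Y;\Yh|L)$, which is the single-encoder expression of~\cite[Theorem 4]{ZCW} with auxiliary variable $L$. Distributing the encoders adds the term $\frac12\log K$.
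\item The constants in (\ref{eq:regime}) are not optimized. Some restriction is necessary, as the first example in Section~\ref{sec:ex} shows.
\end{itemize}

For all $s,p,m,\kappa>0$,
\begin{equation}\label{eq:costa}
\Big(1+\frac{s}{\kappa^2p}\Big)\big(m+\delta(s,p,\kappa)\big)
=m+s\Big[\frac{m}{\kappa^2p}+\Big(1-\frac1\kappa\Big)^2\Big]\ge m\Big(1+\frac{s}{p+m}\Big),
\end{equation}
with equality at $\kappa=1+m/p$. Taking $(p,m)=(w,\sigma^2)$ gives the following simplification.

\begin{corollary}[Distortion below the noise level]\label{cor:low}
If (\ref{eq:regime}) holds and $D\le\sigma^2$, then
\[
R(B,D)=\frac12\log\frac{K\sigma^2}{D}+\min_{c:\,w(c)>0}\frac12\log\Big(1+\frac{s(c)}{w(c)+\sigma^2}\Big).
\]
\end{corollary}

To prove Theorem~\ref{thm:main}, put $\kappa_{\max}=1+3/(8K^2)\le35/32$ and consider the compact set
\[
\Pc=\{(c,\kappa):\ w(c)\ge3B/4,\ 1\le\kappa\le\kappa_{\max}\}.
\]
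We show that $R_{\rm SI}\le\psi$ for every $(c,\kappa)$ allowed in (\ref{eq:main}), that $R\le\psi$ for every $(c,\kappa)\in\Pc$, and that $R_{\rm SI}\ge\min_\Pc\psi$. These three statements imply the theorem. In both directions we use the notation
\begin{equation}\label{eq:S}
\mu=\sum_k(1-c_k)\,\E[S_k|Z],\qquad S=\sum_k(1-c_k)S_k-\mu .
\end{equation}
The vector $S\sim\Nc(0,s(c)I)$ is independent of $Z$.

\subsection{Proof of achievability for Theorem~\ref{thm:main}}
Fix $(c,\kappa)$ and write $s=s(c)$, $w=w(c)$ and $\delta=\delta(s,w,\kappa)$. The actions are formed on sub-blocks of length $\ell$, and $o(1)$ refers to $\ell\to\infty$.

\subsubsection*{Codebook generation}
By~\cite{ELZ} there are lattices $\Lambda\subset\Real^\ell$ that are simultaneously good for quantization, covering and packing. Scale $\Lambda$ so that the uniform law on its Voronoi cell has mean square $\kappa^2w/K$ per coordinate, and put $r=\sqrt{\ell\kappa^2w/K}$. The three properties say that $\mathrm{vol}(\Lambda)^{2/\ell}\to2\pi e\kappa^2w/K$, that the covering radius is at most $(1+o(1))r$, and that the packing radius is at least $(\frac12-o(1))r$. Draw dithers $\Theta=(\Theta_1,\dots,\Theta_K)$ independently and uniformly from the Voronoi cell, and reveal them to all terminals.

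\subsubsection*{Encoding}
Let $[x]_\Lambda$ be the lattice point nearest to $x$. Encoder $k$ forms
\[
E_k=[(1-c_k)S_k+\Theta_k]_\Lambda-(1-c_k)S_k-\Theta_k,\qquad A_k=-c_kS_k+E_k/\kappa .
\]
The $E_k$ are uniform on the cell, mutually independent, and independent of the states and $Z$~\cite{ZF}. The cost is therefore $B$. With $W=\sum_kE_k/\kappa$ we have $\|W\|^2=w$ and $Y=\mu+S+W+N$. Moreover
\[
L:=\mu+S+\kappa W\ \in\ \Lambda-\sum_k\Theta_k .
\]

For the bound on $R_{\rm SI}$ we set $\Lh=L$. For the bound on $R$, where $(c,\kappa)\in\Pc$, we let $\Lh$ be the point of $\Lambda-\sum_k\Theta_k$ nearest to $Y$. In that case
\[
|Y-L|\le|N|+(\kappa-1)K(1+o(1))r\le|N|+\big(\tfrac3{16}+o(1)\big)r,
\qquad \sigma\sqrt\ell\le\frac{r}{\sqrt{12K}}<0.21\,r .
\]
We have $\Lh=L$ whenever $|Y-L|$ is less than the packing radius, and $|\Lh-L|\le2|Y-L|$ always. The Gaussian tail bound for $|N|$ thus gives $\|\Lh-L\|\to0$.

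\subsubsection*{Decoding}
Let $g=(s+\kappa w)/(s+\kappa^2w)$. The estimate $Y_0=\mu+g(\Lh-\mu)$ satisfies $\|Y-Y_0\|^2=\sigma^2+\delta+o(1)$. If $\sigma^2+\delta\le D$, put $J=\Lh$ and $\Yh=Y_0$. Otherwise define $\tau$ by $1/\tau=1/D-1/(\sigma^2+\delta)$ and put
\[
Y'=Y+\sqrt\tau\,\xi,\qquad J=(\Lh,Y'),\qquad \Yh=Y_0+\frac D\tau(Y'-Y_0).
\]
In both cases $\Yh$ is a function of $(J,Z)$, and $\|Y-\Yh\|^2\le D+o(1)$.

\subsubsection*{Analysis of the rate}
The class of $\Lh$ modulo $\Lambda$ is a function of $\Theta$. It is uniform and independent of $Z$. Hence
\[
H(\Lh|Z,\Theta)\le H(\Lh\,|\,Z,\Lh\bmod\Lambda)=h(\Lh|Z)-\log\mathrm{vol}(\Lambda)
\le\frac\ell2\log\frac{K(s+\kappa^2w)}{\kappa^2w}+o(\ell).
\]
When $Y'$ is used,
\[
I(Y;Y'|\Lh,Z,\Theta)\le h(Y'-Y_0)-h(\sqrt\tau\,\xi)\le\frac\ell2\log\frac{\sigma^2+\delta}{D}+o(\ell).
\]
Thus $I(Y;J|Z,\Theta)\le\ell\,\psi(s,w,\kappa)+o(\ell)$.

For a fixed value of $\Theta$, successive sub-blocks of $(Y,Z)$ are i.i.d. If the compressor has $Z$, the conditional rate-distortion theorem applies to the induced test channel $P_{J|Y,Z}$. If it does not, then $J-Y-Z$ is a Markov chain and the Wyner--Ziv theorem applies. See~\cite{Wyner} for both theorems on general alphabets. In either case the rate $I(Y;J|Z)/\ell$ suffices. By Carath\'eodory's theorem, time sharing among finitely many values of $\Theta$ reproduces the average cost, distortion and rate. Finally, we run the construction with slightly smaller $B$ and $D$ to absorb the vanishing terms, and use the continuity of $\psi$.

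\subsection{Proof of converse for Theorem~\ref{thm:main}}
The following lemma is the source of the term $\frac12\log K$. Informally, it says that a good description still carries $\frac12\log K$ nats per symbol after the sum of the states is revealed. For the lattice scheme, this is the entropy of the ``carry'' produced by adding $K$ quantization errors.

\begin{lemma}\label{lem:carry}
Let $K\ge2$, $\kappa>0$, $0<m\le\sigma^2$, $w\ge12K^2\sigma^2$, $p=w+\sigma^2-m$ and $q\ge36K\kappa^2p^2/w$. Let $(G_k,F_k)$, $k\in[1:K]$, be independent pairs of random vectors in $\Real^n$, where $G_k\sim\Nc(0,qI)$ and $F_k$ has zero mean and finite second moment. Let $N\sim\Nc(0,\sigma^2I)$ be independent of these pairs. Put $G=\sum_kG_k$ and $U=\sum_kF_k+N$. Let $L\in\Real^n$ be a function of $(G,U)$ that takes finitely many values, and define
\[
V=\frac{L-G}{\kappa},\qquad \varrho=\frac{Kq}{Kq+\kappa^2p},\qquad \Ec=\Delta_{\varrho\kappa^2p}(G-\varrho L\,|\,L).
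\]
Then
\begin{equation}\label{eq:carry}
H(L|G)+\Ec+n\zeta\big(\|U-V\|^2-m\big)\ \ge\ \frac n2\log\frac{K\sigma^2}{m}
\end{equation}
holds for $\zeta=1/(2m)$. If $m=\sigma^2$, it holds for every $\zeta\in\big[\frac{4K^2}{3w},\frac1{2\sigma^2}\big]$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:carry}.
\end{IEEEproof}

Consider any code of rate $R$ that meets the constraints, with $Z$ available at the compressor.

\subsubsection*{Step 1: Removing the linear part of the actions}
Put $c_k=-\langle A_k,S_k\rangle/Q_k$ and $F_k=A_k+c_kS_k$. Then $\langle F_k,S_k\rangle=0$ and $\sum_k\|F_k\|^2\le w(c)$. In particular $c_k^2\le B/Q_k\le B/\lambda\le1/120$, so $|c_k|<0.1$. Set
\[
s=s(c),\qquad w=\max\{w(c),\,3B/4\},\qquad W=\sum_kF_k,\qquad U=W+N .
\]
By (\ref{eq:regime}), $12K^2\sigma^2\le w\le B$. Define $\mu$ and $S$ by (\ref{eq:S}). Since $\mu$ is a function of $Z$, we may subtract it from both $Y$ and $\Yh$, and from now on $Y=S+U$. The vector $F_k$ is a function of $S_k$, and $\E[S|S_k]$ is a scalar multiple of $S_k$. Hence $\langle S,F_k\rangle=0$, and
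\begin{equation}\label{eq:Ynorm}
\|Y\|^2=s+\|U\|^2 .
\end{equation}

\subsubsection*{Step 2: Making the encoders conditionally independent}
We introduce a hidden Gaussian variable, as is common in multiterminal source coding~\cite{WTV}. Let $q=0.8\lambda\ge48KB$. The covariance matrix of the $K$ variables $(1-c_k)(S_{ki}-\E[S_{ki}|Z_i])$ is at least $0.81\lambda I$. We may therefore write
\[
(1-c_k)(S_k-\E[S_k|Z])=T_k+G_k ,
\]
where $(T_1,\dots,T_K)$ is Gaussian, $G_k\sim\Nc(0,qI)$, and $(T_1,\dots,T_K),G_1,\dots,G_K,Z,N$ are independent. Let $T=(Z,T_1,\dots,T_K)$ and $G=\sum_kG_k$. For any random vector $X$ write $\bar X=\E[X|T]$ and $\tilde X=X-\bar X$, so that $\tilde S=G$.

Given $T$, the vector $F_k$ is a function of $G_k$, so the pairs $(G_k,\tilde F_k)$ are conditionally independent. It follows that $\|\tilde W\|^2=\sum_k\|\tilde F_k\|^2$. Also $\|\bar W\|^2\le K\sum_k\|\bar F_k\|^2$. Thus $\|\tilde W\|^2+\|\bar W\|^2/K\le w$, and
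\begin{equation}\label{eq:Unorm}
\|U\|^2\le w+\sigma^2+\Big(1-\frac1K\Big)\|\bar W\|^2 .
\end{equation}

\subsubsection*{Step 3: Choice of parameters}
We choose $m\in(0,\sigma^2]$ and $\kappa>1$ such that, with $p=w+\sigma^2-m$,
\begin{equation}\label{eq:Dchoice}
m+\delta(s,p,\kappa)=D .
\end{equation}
Let $\kappa_0=1+\sigma^2/w\le\kappa_{\max}$ and $D_0=\sigma^2+\delta(s,w,\kappa_0)$.
\begin{itemize}
\item If $D\le D_0$, set $\kappa=1+m/p$. The left side of (\ref{eq:Dchoice}) tends to $0$ as $m\to0$ and equals $D_0$ at $m=\sigma^2$. A suitable $m$ exists by continuity.
\item If $D>D_0$, set $m=\sigma^2$, so that $p=w$. Since $s\ge Kq\ge192B$, we have
$\delta(s,w,\kappa_{\max})\ge0.99\cdot\frac{9}{64K^4}\cdot\frac{3B}{4}\ge\frac{B}{10K^4}$.
A suitable $\kappa\in[\kappa_0,\kappa_{\max}]$ exists by continuity.
\end{itemize}
Put
\[
\epsilon=\kappa-1,\qquad \zeta=\frac1{2\epsilon p},\qquad g=\frac{s+\kappa p}{s+\kappa^2p},\qquad
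R_0=\frac12\log\Big[\frac{K\sigma^2}{m}\Big(1+\frac{s}{\kappa^2p}\Big)\Big].
\]
In the first case $\zeta=1/(2m)$ and $\kappa p=\kappa_0w$. The equality case of (\ref{eq:costa}), applied to $(p,m)$ and to $(w,\sigma^2)$, gives $R_0=\psi(s,w,\kappa_0)$. In the second case $\zeta\in[\frac{4K^2}{3w},\frac1{2\sigma^2}]$ and $R_0=\psi(s,w,\kappa)$. In both cases $\kappa p\le\frac{35}{32}w$, so $36K\kappa^2p^2/w\le44KB\le q$. The parameters thus meet the conditions of Lemma~\ref{lem:carry}.

\subsubsection*{Step 4: The entropy bound}
Let $L=\Yh/g$ and $V=(L-S)/\kappa$, so that $\tilde V=(\tilde L-G)/\kappa$. Let $\varrho$ be as in Lemma~\ref{lem:carry}. Let $\phi$ be the Gaussian law under which $(T,G)$ has its true distribution and $L=S+\kappa\sqrt p\,\xi$. Under $\phi$, the conditional law of $G$ given $(T,L)$ is $\Nc(\varrho(L-\bar S),\varrho\kappa^2pI)$. With expectations taken under the true law,
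\begin{align*}
nR&\ge H(L|Z)=I(T,G;L|Z)+H(L|T,G)\\
&\stackrel{(a)}{\ge}\E\log\frac{\phi(L|T,G)}{\phi(L|Z)}+\Delta_{\varrho\kappa^2p}\big(G-\varrho(L-\bar S)\,\big|\,T,L\big)+H(L|T,G)\\
&\stackrel{(b)}{=}\frac n2\Big[\log\Big(1+\frac{s}{\kappa^2p}\Big)+\frac{\|L\|^2}{s+\kappa^2p}-\frac{\|V\|^2}{p}+\frac{\varrho\|\bar V\|^2}{p}\Big]
+\Delta_{\varrho\kappa^2p}(G-\varrho\tilde L\,|\,T,L)+H(L|T,G)\\
&\stackrel{(c)}{\ge}nR_0+\frac n2\Big[\frac{\|L\|^2}{s+\kappa^2p}-\frac{\|V\|^2}{p}+\frac{\varrho\|\bar V\|^2}{p}-\frac{\|\tilde U-\tilde V\|^2-m}{\epsilon p}\Big].
\end{align*}
For $(a)$, Bayes' rule shows that $I(T,G;L|Z)$ equals the displayed expectation plus the average relative entropy of $P_{T,G|L,Z}$ with respect to $\phi_{T,G|L,Z}$. By the chain rule, that relative entropy is at least the one of $P_{G|T,L}$ with respect to $\phi_{G|T,L}$. For $(b)$, we use $L-\bar S=\tilde L+\kappa\bar V$ and $\E[G-\varrho\tilde L|T]=0$ in (\ref{eq:Delta}). For $(c)$, we apply Lemma~\ref{lem:carry} to the pairs $(G_k,\tilde F_k)$ and to $\tilde L$ for each value of $T$, and average.

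Since $\|\tilde U-\tilde V\|^2=\|U-V\|^2-\|\bar W-\bar V\|^2$, we have shown that $2(R-R_0)\ge C_1+C_2$, where
\[
C_1=\frac{\|L\|^2}{s+\kappa^2p}-\frac{\|V\|^2}{p}-\frac{\|U-V\|^2-m}{\epsilon p},\qquad
C_2=\frac{\varrho\|\bar V\|^2}{p}+\frac{\|\bar W-\bar V\|^2}{\epsilon p}.
\]

\subsubsection*{Step 5: The second moments}
Because $U-\kappa V=Y-L$, expanding the squares gives
\[
\|V\|^2+\frac{\|U-V\|^2}{\epsilon}=\frac{\|U\|^2}{\kappa}+\frac{\|Y-L\|^2}{\kappa\epsilon}.
\]
Completing the square in $L$, with $1-g=\kappa\epsilon p/(s+\kappa^2p)$, we obtain the algebraic identity
\[
C_1=\frac{m}{\epsilon p}-\frac{\|U\|^2}{\kappa p}+\frac{\|Y\|^2}{s+\kappa p}-\frac{\|Y-gL\|^2}{\kappa\epsilon pg}.
\]
Evaluate this identity when $S$, $V$ and $U-V$ are orthogonal with squared norms $s$, $p$ and $m$. Then $C_1=0$, $\|U\|^2=w+\sigma^2$, $\|Y\|^2=s+w+\sigma^2$, and $\|Y-gL\|^2=D$ by (\ref{eq:Dchoice}). Subtracting this case from the actual one, and using (\ref{eq:Ynorm}) and (\ref{eq:Unorm}), gives
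\[
C_1=\Big(\frac1{\kappa p}-\frac1{s+\kappa p}\Big)\big(w+\sigma^2-\|U\|^2\big)+\frac{D-\|Y-\Yh\|^2}{\kappa\epsilon pg}
\ \ge\ -\Big(1-\frac1K\Big)\frac{\|\bar W\|^2}{\kappa p}.
\]
By the Cauchy--Schwarz inequality and $\kappa p\le q$,
\[
C_2\ge\frac{\|\bar W\|^2}{p\,(1/\varrho+\epsilon)}=\frac{\|\bar W\|^2}{\kappa p\,\big(1+\kappa p/(Kq)\big)}\ge\Big(1-\frac1K\Big)\frac{\|\bar W\|^2}{\kappa p}.
\]
Hence $R\ge R_0=\psi(s,w,\kappa_1)$ for some $\kappa_1\in[1,\kappa_{\max}]$. If $w(c)\ge3B/4$, then $w=w(c)$ and $(c,\kappa_1)\in\Pc$, as required.

\subsubsection*{Step 6: The case $w(c)<3B/4$}
Here $w=3B/4$, and we compare with the choice $c=0$. Let $s_0=s(0)\ge K\lambda$. Since $c^{\mathsf T}\Sigma c\le K\sum_kc_k^2Q_k\le KB$, we have $\sqrt s\ge\sqrt{s_0}-\sqrt{KB}\ge0.9\sqrt{s_0}$. Put
\[
\kappa_2=\max\Big\{1,\ \kappa_1\sqrt{\frac{ws_0}{Bs}}\Big\}.
\]
Then $\kappa_2^2B/s_0\ge\kappa_1^2w/s$. Because $\kappa_1/9<\sqrt{4/3}-1$, we also have
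\[
0\le(\kappa_2-1)\sqrt B\le\max\Big\{0,\ \tfrac{10}9\kappa_1-\sqrt{4/3}\Big\}\sqrt w\le(\kappa_1-1)\sqrt w .
\]
In particular $(0,\kappa_2)\in\Pc$. Since $\delta(s,w,\kappa)=(\kappa-1)^2w/(1+\kappa^2w/s)$, the two inequalities give $\psi(s_0,B,\kappa_2)\le\psi(s,w,\kappa_1)\le R$. Thus $R\ge\min_\Pc\psi$ in all cases, and the converse is proved.

\subsection{Examples}\label{sec:ex}
In both examples there is no side information.

\subsubsection{Independent states}
Let the states be independent, with total variance $Q_{\rm tot}=\sum_kQ_k$. Define $\vartheta\in(0,\pi/2)$ by $\tan^2\vartheta=\kappa^2w/s$, and let $x=\sqrt{Q_{\rm tot}}\sin\vartheta$. Then
\[
1+\frac{s}{\kappa^2w}=\frac{Q_{\rm tot}}{x^2},\qquad \delta=(\sqrt s\sin\vartheta-\sqrt w\cos\vartheta)^2 .
\]
The triangle inequality gives $\sqrt s\ge\sqrt{Q_{\rm tot}}-\sqrt{B-w}$. Hence $\sqrt s\sin\vartheta-\sqrt w\cos\vartheta\ge x-\sqrt B$, with equality when every $c_k$ equals $\sqrt{B/Q_{\rm tot}}\sin\vartheta$. It remains to minimize
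\[
\frac12\log\frac{KQ_{\rm tot}}{x^2}+\frac12\log^+\frac{\sigma^2+(x-\sqrt B)^2}{D}
\]
over $x\ge\sqrt B$. The minimizer satisfies $(x-\sqrt B)^2=\max\{\sigma^4/B,\,D-\sigma^2\}$. Under (\ref{eq:regime}), therefore,
\begin{equation}\label{eq:indep}
R(B,D)=\begin{cases}
\dfrac12\log\dfrac{KQ_{\rm tot}\,\sigma^2}{(B+\sigma^2)D},& D\le\sigma^2+\sigma^4/B,\\[3mm]
\dfrac12\log\dfrac{KQ_{\rm tot}}{\big(\sqrt B+\sqrt{D-\sigma^2}\,\big)^2},& D\ge\sigma^2+\sigma^4/B .
\end{cases}
\end{equation}
On the first branch the description consists of a lattice point and a refinement. On the second it is the lattice point alone.

Compare this with a single encoder that sees $S=\sum_kS_k$ and adds one action $A$ of energy $B$. For that encoder, $h(Y)=h(S)+h(N)-h(S|Y)$ and $h(S|Y)\le h(A+N)$. The Shannon lower bound then gives the first line of (\ref{eq:indep}) with $K=1$, and on that branch the scheme above attains it. So, on the first branch and under (\ref{eq:regime}), splitting the state and the energy among $K$ encoders costs exactly $\frac12\log K$.

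If instead $D\le\sigma^2$, $B<(K-1)\sigma^2$ and $Q_{\rm tot}$ is large, the first line of (\ref{eq:indep}) exceeds the rate $\frac12\log\frac{Q_{\rm tot}+\sigma^2}{D}$ obtained with no action at all. The formula therefore cannot hold for all parameters.

\subsubsection{Equally correlated states}
Let every state have variance $Q$ and every pair have correlation $\rho$. Assume (\ref{eq:regime}) and $D\le\sigma^2$. The function $s(c)$ is convex, $w(c)$ is concave, and both are symmetric, so we may take all $c_k$ equal in Corollary~\ref{cor:low}. The best common value is $(B+\sigma^2)/(KQ)$, which gives
\[
R(B,D)=\frac12\log\left[\frac{K\sigma^2}{D}\left(\frac{KQ\,(1+(K-1)\rho)}{B+\sigma^2}-(K-1)\rho\right)\right].
\]
For $K=2$ this is (\ref{eq:two}).

\section{An entropy power inequality without densities}\label{sec:epi}
Let $X=X_1+\dots+X_K$ be a sum of independent vectors in $\Real^d$. If the summands have finite differential entropies, the Shannon--Stam inequality~\cite{CT} implies
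\[
\frac1K\sum_kI(X;X-X_k)=h(X)-\frac1K\sum_kh(X_k)\ge\frac d2\log K .
\]
In Lemma~\ref{lem:carry} the summands are state-action pairs. Each lies on the graph of a function and has no density. For such vectors the bound on the mutual information can fail, as constant summands show. The next theorem controls the failure by the divergence of a smoothed sum from a Gaussian law. The amount of smoothing does not depend on the dimension, and $X$ may be replaced by an approximation $X'$.

\begin{theorem}\label{thm:epi}
Let $K\ge2$ and $\nu=1/(6K)$. Let $X_1,\dots,X_K$ be independent random vectors in $\Real^d$ with zero means and finite second moments, and let $X$ be their sum. Let $X'\in\Real^d$ be any random vector on the same probability space with finite second moment. Then
\[
\frac1K\sum_{k=1}^KI(X';X-X_k)\ \ge\ \frac d2\log K-K\,\E|X-X'|^2-\frac23\,\Delta_{K+\nu}\big(X'+\sqrt\nu\,\xi\big).
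\]
\end{theorem}

\textit{Remark:} For i.i.d.\ discrete summands of finite entropy and $X'=X$, this reads
\[
H(X)-H(X_1)\ge\frac d2\log K-\frac23\Delta_{K+\nu}(X+\sqrt\nu\,\xi).
\]
Tao's discrete inequality~\cite{Tao} (see also~\cite{Wang}) gives a gain of $\frac12\log2-o(1)$ in total for two summands of large entropy. Here the gain is per dimension, and it requires the smoothed sum to be nearly Gaussian.

The proof uses an entropy form of Borell's reverse hypercontractivity~\cite{Borell}, a tool that Liu, van Handel and Verd\'u~\cite{LHV} applied to coding converses.

\begin{lemma}\label{lem:rhc}
For jointly distributed $X,Y\in\Real^d$ with finite second moments, and for $u,v>0$ and $0<\theta<1$,
\[
\Delta_{v+u}(Y)\le\Delta_{v+\theta u}\big(X+\sqrt{\theta u}\,\xi\big)+\frac1{1-\theta}\,\Delta_u(Y-X|X).
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:rhc}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:epi}]
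Define
\[
u=\frac1{2K},\qquad t=\frac1{2K-1+1/K},\qquad \beta=\frac1{1+t},\qquad r=K-1+\beta .
\]
These constants satisfy
\[
u=\frac{K(1-\beta)}{r},\qquad K+u=\frac{K^2}{r},\qquad \frac{K+u}{u}=\frac{K(1+t)}{t},\qquad (K-1)t(1+t)<\frac12 .
\]
Let $X_k^+=X_k+\sqrt t\,\xi_k$ and $Y_k=\frac Kr(X-X_k+\beta X_k^+)$. Introduce the finite quantities
\[
a_k=\Delta_{1+t}(X_k^+),\qquad b_k=\Delta_u(Y_k-X'|X'),\qquad y_k=\Delta_{K+u}(Y_k),
\]
and write $a,b,y$ for their averages over $k$.

The vector $Y_k$ is a function of $(X-X_k,X_k^+)$, and $I(X';X_k^+|X-X_k)\le h(X_k^+)-h(\sqrt t\,\xi_k)$. By the chain rule and (\ref{eq:Delta}),
\begin{align*}
I(X';X-X_k)&\ge h(Y_k)-h(Y_k|X')-h(X_k^+)+\frac d2\log(2\pi et)\\
&=\frac d2\log K+a_k+b_k-y_k+\frac12\Pi_k ,
\end{align*}
where
\[
\Pi_k=\frac{\E|Y_k|^2}{K+u}-\frac{\E|Y_k-X'|^2}{u}-\beta\,\E|X_k^+|^2+d .
\]
Let $\omega=\frac1K\sum_k\E|X_k|^2$, so that $\E|X|^2=K\omega$. The average of the $Y_k$ is $X$ plus independent zero-mean noise. Therefore
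\begin{align*}
\frac1K\sum_k\E|Y_k-X'|^2&=\frac1K\sum_k\E|Y_k|^2-K\omega+\E|X-X'|^2,\\
\frac1K\sum_k\E|Y_k|^2&=\frac{K^2}{r^2}\big[(K-1+\beta^2)\omega+\beta^2td\big].
\end{align*}
Using $1-\beta=\beta t$, we find
\begin{align*}
\frac1K\sum_k\Pi_k&=\frac{r\omega-(K-1+\beta^2)\omega-\beta^2td}{1-\beta}-\beta(\omega+td)+d-\frac{\E|X-X'|^2}{u}\\
&=-2K\,\E|X-X'|^2 .
\end{align*}

It remains to show that $a+b-y\ge-\frac23\Delta$, where $\Delta=\Delta_{K+\nu}(X'+\sqrt\nu\,\xi)$. We apply Lemma~\ref{lem:rhc} twice. For the pair $(X',Y_k)$, with $v=K$ and $\theta=1/3$, it gives $y_k\le\Delta+\frac32b_k$. Hence
\begin{equation}\label{eq:b}
b\ge\tfrac23(y-\Delta).
\end{equation}
For the pair $(X-X_k,\frac rKY_k)$, with $v=K-1$, with $\beta$ in place of $u$, and with $\theta=(K-1)t(1+t)$, it gives
\[
y_k=\Delta_r\Big(\frac rKY_k\Big)\le\Delta_{(K-1)(1+t)}\Big(\sum_{j\ne k}X_j^+\Big)+2a_k\le\frac1{K-1}\sum_{j\ne k}a_j+2a_k .
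\]
The last step is the Shannon--Stam inequality for the $X_j^+$, which have densities and zero means. Thus $y\le3a$. Together with (\ref{eq:b}), this gives $a+b-y\ge a-\frac13y-\frac23\Delta\ge-\frac23\Delta$.
\end{IEEEproof}

\section{Conclusion and future directions}\label{sec:end}
We have solved the quadratic Gaussian problem of compression with distributed non-causal actions in the range (\ref{eq:regime}). There, shrinking each state and moving it toward a common lattice is optimal among all codes, and the compressor gains nothing from the decoder's side information.

The problem is not settled here outside that range. With a small budget, the encoders can time share between acting and not acting, and we do not know whether this is optimal. When $\lambda$ is comparable to the budget or smaller, the encoders may be able to agree on a codeword directly. The general finite-alphabet version of the question in~\cite{ZCW} is also not addressed by our argument.

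\appendices
\section{Proof of Lemma~\ref{lem:carry}}\label{app:carry}
Let $\Omega=(G_k,F_k)_{k=1}^K$, $W=\sum_kF_k$ and $f=w/K$.

\subsection{A bound for approximations of $W$}
Let $W'$ and $U'$ be random vectors with finite second moments such that $(G,U')$ has the same law as $(G,W'+\sigma\xi)$. We claim that
\begin{equation}\label{eq:approx}
I(\Omega;W'|G)+\frac{K^2}{w}\E|W-W'|^2\ \ge\ \frac n2\log K-\Ec-\frac23\,\Delta_m(U'-V|G,L).
\end{equation}

Apply Theorem~\ref{thm:epi} in dimension $2n$ to $X_k=(G_k/\sqrt q,\,F_k/\sqrt f)$ and $X'=(G/\sqrt q,\,W'/\sqrt f)$. Since $I(G;X-X_k)=h(G)-h(G_k)=\frac n2\log K$, we have
\[
I(X';X-X_k)\le\frac n2\log K+I(\Omega;W'|G).
\]
So (\ref{eq:approx}) will follow once we show that
\begin{equation}\label{eq:smooth}
\Delta_{K+\nu}(X'+\sqrt\nu\,\xi)\le\tfrac32\Ec+\Delta_m(U'-V|G,L).
\end{equation}

Put $v=Kq+\kappa^2p$, $\tau=\kappa^2p/\varrho$, $E_1=G-\varrho L$ and $E_2=U'-V$. Then $L+E_1/\varrho=G/\varrho$ has exactly the law $\Nc(0,(v+\tau)I)$, and $\Delta_\tau(E_1/\varrho\,|L)=\Ec$. Talagrand's inequality~\cite{Talagrand} states that the squared quadratic Wasserstein distance from a law to $\Nc(0,\tau I)$ is at most $2\tau$ times the relative entropy. We apply it for each value of $L$. This couples $G/\varrho$ with $L+\sqrt\tau\,\xi$, where $\xi$ is independent of $L$, at mean squared distance at most $2\tau\Ec$. Now add independent $\Nc(0,2\tau I)$ noise to both vectors. By the joint convexity of relative entropy, $L^+=L+\sqrt{3\tau}\,\xi'$ satisfies
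\[
\Delta_{v+3\tau}(L^+)\le\frac{2\tau\Ec}{4\tau}=\frac\Ec2 .
\]
Consider the relative entropy of the law of $(L^+,E_1,E_2)$ with respect to the product of centered Gaussian laws with variances $v+3\tau$, $\varrho\kappa^2p$ and $m$. Since $L^+$ is a noisy version of $L$, the chain rule bounds it by $\frac12\Ec+\Ec+\Delta_m(E_2|G,L)$. This is the right side of (\ref{eq:smooth}).

Next apply the linear map
\[
(L^+,E_1,E_2)\mapsto\Big(\frac{\varrho L^++E_1}{\sqrt q},\ \frac{((1-\varrho)L^+-E_1)/\kappa+E_2}{\sqrt f}\Big).
\]
With $L$ in place of $L^+$, the image would be $(G/\sqrt q,\,U'/\sqrt f)$. The actual image therefore has the law of $X'$ plus independent Gaussian noise, whose covariance on each of the $n$ coordinate pairs is
\[
\Gamma=\begin{pmatrix}0&0\\0&\sigma^2/f\end{pmatrix}+3\tau\,zz^{\mathsf T},\qquad
z=\Big(\frac{\varrho}{\sqrt q},\ \frac{1-\varrho}{\kappa\sqrt f}\Big)^{\mathsf T}.
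\]
Because $\varrho v=Kq$, $(1-\varrho)v=\kappa^2p$ and $p+m=w+\sigma^2$, the same map sends the Gaussian product law to the centered Gaussian law with covariance $KI+\Gamma$ on each pair. Since $p\ge w$,
\[
\operatorname{tr}\Gamma=\frac{K\sigma^2}{w}+\frac{3\kappa^2p}{q}\Big[\varrho+(1-\varrho)\frac pw\Big]
\le\frac{K\sigma^2}{w}+\frac{3\kappa^2p^2}{qw}\le\frac1{12K}+\frac1{12K}=\nu .
\]
We may thus add further independent Gaussian noise of covariance $\nu I-\Gamma$. The data processing inequality gives (\ref{eq:smooth}), and hence (\ref{eq:approx}).

\subsection{The case $\zeta=1/(2m)$}
Draw $W'$ from the conditional law of $W$ given $(G,U)$, conditionally independently of $\Omega$. Then $(G,U,W')$ has the same law as $(G,U,W)$. In particular $h(U|W',G)=h(N)$, and the parallelogram law gives
\[
\Big\|U-\frac{W+W'}{2}\Big\|^2=\sigma^2-\frac14\|W-W'\|^2 .
\]
By the Gaussian maximum entropy bound,
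\begin{align}
I(\Omega;U|G)&=I(\Omega;W'|G)+h(U|W',G)-h(U|W',\Omega)\nonumber\\
&\ge I(\Omega;W'|G)-\frac n2\log\Big(1-\frac{\|W-W'\|^2}{4\sigma^2}\Big)\nonumber\\
&\ge I(\Omega;W'|G)+\frac{\E|W-W'|^2}{8\sigma^2}.\label{eq:replica}
\end{align}
This is a coupling version of the lower bound on mutual information of Haussler and Opper~\cite{HO}. We may take $U'=U$ in (\ref{eq:approx}). Since $1/(8\sigma^2)\ge K^2/w$, combining it with (\ref{eq:replica}) gives
\[
I(\Omega;U|G)\ge\frac n2\log K-\Ec-\frac23\Delta_m(U-V|G,L).
\]
On the other hand, $h(U|G)=I(\Omega;U|G)+h(N)$, and so by (\ref{eq:Delta}),
\begin{align*}
H(L|G)&=h(U|G)-h(U|G,L)\\
&=I(\Omega;U|G)+\frac n2\log\frac{\sigma^2}{m}-\frac{n(\|U-V\|^2-m)}{2m}+\Delta_m(U-V|G,L).
\end{align*}
All terms are finite, because $L$ takes finitely many values. The last two displays give (\ref{eq:carry}).

\subsection{The case $m=\sigma^2$}
Inequality (\ref{eq:carry}) is affine in $\zeta$, and we have just proved it at $\zeta=1/(2\sigma^2)$. It suffices to prove it at $\zeta=4K^2/(3w)$. There $2\zeta\sigma^2\le2/9$, so that $\zeta(1-2\zeta\sigma^2)\ge K^2/w$.

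Let $\hat N=\E[N|L,\Omega]$. Since $N$ is Gaussian and independent of $\Omega$, we have $I(N;L|\Omega)=\Delta_{\sigma^2}(N|L,\Omega)\ge\E|\hat N|^2/(2\sigma^2)$. Hence
\[
H(L|G)=I(\Omega;L|G)+I(N;L|\Omega)\ge I(\Omega;V|G)+\frac{\E|\hat N|^2}{2\sigma^2}.
\]
The vector $V-W$ is a function of $(L,\Omega)$, so
\[
n(\|U-V\|^2-\sigma^2)=\E|V-W|^2-2\,\E[(V-W)\cdot\hat N].
\]
Completing the square in $\hat N$ gives
\begin{align*}
H(L|G)+n\zeta(\|U-V\|^2-\sigma^2)&\ge I(\Omega;V|G)+\zeta(1-2\zeta\sigma^2)\,\E|V-W|^2\\
&\ge\frac n2\log K-\Ec .
\end{align*}
The last step is (\ref{eq:approx}) with $W'=V$ and $U'=V+\sigma\xi$, for which $\Delta_m(U'-V|G,L)=0$. This proves the lemma.

\section{Proof of Lemma~\ref{lem:rhc}}\label{app:rhc}
Let $\varphi:\Real^d\to\Real$ be bounded and measurable, and put $\chi(x)=\log\E\,e^{\varphi(x+\sqrt{(1-\theta)u}\,\xi)}$. Borell's reverse hypercontractive inequality~\cite{Borell}, with exponents $0$ and $1-\theta$, states that for every $x$,
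\[
\E\,\chi\big(x+\sqrt{\theta u}\,\xi\big)\ge\frac1{1-\theta}\log\E\,e^{(1-\theta)\varphi(x+\sqrt u\,\xi)} .
\]
We use the Donsker--Varadhan inequality twice, first conditionally on $X$ and together with Borell's inequality, and then unconditionally:
\begin{align*}
\E\,\varphi(Y)&\le\frac{\Delta_u(Y-X|X)}{1-\theta}+\E\,\chi\big(X+\sqrt{\theta u}\,\xi\big)\\
&\le\frac{\Delta_u(Y-X|X)}{1-\theta}+\Delta_{v+\theta u}\big(X+\sqrt{\theta u}\,\xi\big)+\log\E\,e^{\chi(\sqrt{v+\theta u}\,\xi)} .
\end{align*}
The last term equals $\log\E\,e^{\varphi(\sqrt{v+u}\,\xi)}$. Move it to the left side. The supremum of the left side over $\varphi$ is then $\Delta_{v+u}(Y)$, which proves the lemma.

\end{document}
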